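\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{paralist}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\rall}{\rho_{\mathrm{all}}}
\newcommand{\rlin}{\rho_{\mathrm{lin}}}
\newcommand{\giv}{\!\mid\!}

\title{Minimax pooling for adaptive importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive importance sampler produces $K$ conditionally unbiased
estimates of one quantity. If their variances are proportional to
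$k^{-y}$ for an unknown $y\in[0,1]$, then the square root rule of Owen
and Zhou has inefficiency at most $9/8$ and is minimax among power law
weights. We solve this minimax problem over all estimators, including
biased and nonlinear ones. For every $K$ the optimum is attained by
fixed weights. Its value rises to about $1.1159$, a limit that access to
the sample variances or the individual samples cannot lower. Among
running averages the best constant is exactly $9/8$, and a second
running sum reduces it to $28/25$. We also treat the larger class of
decreasing convex variances that Owen and Zhou left open. There the
worst case inefficiency is asymptotic to $3K/64$ for the square root
rule, to $\sqrt{K/108}$ for the best fixed weights, and to
$\sqrt{4K/(27\log K)}$ for the best estimator, which must be nonlinear.
\end{abstract}

\section{Introduction}

\cite{owen:zhou} give a simple way to pool the stages of an adaptive
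importance sampler, and prove that it is the best member of a one
parameter family. This paper removes the restriction to that family,
and then the restriction to power law variances.

The goal is to estimate $\mu=\int f(x)p(x)\rd x$ for a density $p$.
At step $k=1,\dots,K$, the sampler uses its earlier data to choose a
density $q_k$, and computes
\begin{align}\label{eq:ais}
\hat\mu_k=\frac1n\sum_{i=1}^n\frac{f(x_{ki})p(x_{ki})}{q_k(x_{ki})}
\end{align}
from $n$ independent draws $x_{ki}\sim q_k$. An oracle would weight
$\hat\mu_k$ inversely to its variance. The square root rule uses weights
proportional to $k^{1/2}$. Theorem~1 of \cite{owen:zhou} concerns
$\var(\hat\mu_k)\propto k^{-y}$ with $0\le y\le1$. It says that the rule
has at most $9/8$ times the oracle's variance, and that for $K\ge2$ any
other power of $k$ has a larger worst case ratio. \cite{hami:etal} carry
the constant $9/8$ over to sampling without replacement.

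Other powers of $k$ are not the main competitors. One could estimate
$y$, use the sample variances, use a diagnostic based on $p/q_k$ as
\cite{port:dely} do, or take a robust average. Owen and Zhou warn against
estimated variances on qualitative grounds. We know of no earlier result
that says how much such methods can gain under their assumptions. Our
findings are that:
\begin{compactenum}[\quad\bf1)]
\item for power law variances, no estimator has a smaller worst case
than the best fixed weights, and so $9/8$ is within one percent of the
best constant for any method;
\item $9/8$ is exactly the best constant for a running average; and
\item for decreasing convex variances the picture changes, and the best
estimator beats all fixed weights by a factor asymptotic to
$\sqrt{\log K}/4$.
\end{compactenum}

Sections~\ref{sec:patterns} and~\ref{sec:nota} describe the variance
patterns and the sampling model. Section~\ref{sec:nonlin} extends
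inefficiency to general estimators and discusses related work.
Section~\ref{sec:main} proves the first finding from two lemmas, and
Section~\ref{sec:running} proves the second. Section~\ref{sec:robust}
proves the third, and answers two questions of Owen and Zhou to leading
order in $K$. Section~\ref{sec:gene} extends the first finding to
estimators that see the individual samples. Conclusions are in
Section~\ref{sec:conc}.

\section{Plausible variance patterns}\label{sec:patterns}

A pattern is a vector $v\in(0,\infty)^K$ with
$\var(\hat\mu_k)\propto v_k$. We use two sets of patterns, both from
\cite{owen:zhou}. The power laws are
$$
\cp_K(L,U)=\bigl\{(k^{-y})_{k=1}^K : L\le y\le U\bigr\},
\qquad 0\le L<U<\infty,
$$
and we abbreviate $\cp_K(0,1)$ to $\cp_K$. The second set is
$$
\cc_K=\bigl\{v : v_1=1,\ v_k\ge 1/k,\
\text{$v_k$ is nonincreasing and convex in $k$}\bigr\}.
$$
It contains $\cp_K$, and it describes diminishing returns without
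imposing a functional form. Section~6 of their paper asks for the worst
case of the square root rule over $\cc_K$. Their simulations, with
$K\le20$, found no inefficiency above $1.3$. Their Section~8 asks for
minimax weights over a convex set of this kind.

\section{Notation}\label{sec:nota}

For $\mu\in\real$ and $a\in[0,\infty)^K$, let $\cm(\mu,a)$ be the set of
laws of $(\hat\mu_1,\dots,\hat\mu_K)$ under which
\begin{align}\label{eq:model}
\e(\hat\mu_k\giv\hat\mu_1,\dots,\hat\mu_{k-1})=\mu
\quad\text{and}\quad \var(\hat\mu_k)=a_k,\qquad k=1,\dots,K.
\end{align}
This is the model of Owen and Zhou, written in terms of the estimates
alone. As in their paper, $a_k$ is an unconditional variance. The
conditional variance is random, because $q_k$ is. Under~\eqref{eq:model}
the estimates are uncorrelated.

We standardize a pattern $v$ to
$$
\bar v_k=v_k\sum_{j=1}^Kv_j^{-1}.
$$
Then $\sum_k1/\bar v_k=1$, so the oracle has variance $\tau^2$ when
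$\var(\hat\mu_k)=\tau^2\bar v_k$.

For $z\in\real^K$, we write $z-\mu$ for the vector with entries
$z_k-\mu$. We say that $a$ matches $z-\mu$ if the two vectors have the
same nonempty set of nonzero coordinates. In that case
$$
\|z-\mu\|_a^2=\sum_{k:a_k>0}(z_k-\mu)^2/a_k.
$$
Finally, $t_+=\max(t,0)$, and $\|X\|_2=\e(X^2)^{1/2}$ for a random
variable $X$.

\section{Nonlinear combinations}\label{sec:nonlin}

A rule is any Borel function $T=T(\hat\mu_1,\dots,\hat\mu_K)$. Since $T$
may be biased, we compare its mean squared error to the oracle's
variance. Its inefficiency at the pattern $v$ is
$$
\rho(T\giv v)=\sup_{\mu\in\real,\ \tau>0}\
\sup_{\cm(\mu,\tau^2\bar v)}\frac{\e((T-\mu)^2)}{\tau^2}.
$$
Randomizing $T$ cannot help, by Jensen's inequality. A linear rule
$T=\sum_k\omega_k\hat\mu_k$ has fixed weights that sum to one. For such
a rule,
\begin{align}\label{eq:linear}
\rho(T\giv v)=\sum_{k=1}^K\omega_k^2\bar v_k,
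\end{align}
which is the variance ratio in the theorem of Owen and Zhou. For a set
$\cv$ of patterns, put $\rho(T\giv\cv)=\sup_{v\in\cv}\rho(T\giv v)$ and
$$
\rall(\cv)=\inf_T\rho(T\giv\cv),\qquad
\rlin(\cv)=\inf_{T\text{ linear}}\rho(T\giv\cv).
$$

Bounds on~\eqref{eq:linear} for misspecified weights go back at least to
\cite{tuke}; see \cite{brya:etal} for recent work. For normal samples,
\cite{gray:deal} show that estimated weights can be worthwhile. Closer
in spirit to our question is the work on Gauss--Markov theorems without
linearity by \cite{hans}, \cite{pots:prei} and \cite{lei:wool}. It
restricts attention to unbiased estimators, a requirement that can
itself force linearity. Estimated weights are usually biased, so we
impose no such requirement.

\section{Minimax rule}\label{sec:main}

Let $a^0$ and $a^1$ be the standardized versions of the extreme patterns
$k^{-L}$ and $k^{-U}$. For $0\le\lambda\le1$, define
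$$
c_k(\lambda)=\lambda a^0_k+(1-\lambda)a^1_k
\quad\text{and}\quad
F_K(\lambda)=\sum_{k=1}^K\frac1{c_k(\lambda)}.
$$

\begin{theorem}\label{thm:main}
For every $K\ge2$ and $0\le L<U<\infty$,
\begin{align}\label{eq:main}
\rall(\cp_K(L,U))=\rlin(\cp_K(L,U))
=1\Big/\min_{0\le\lambda\le1}F_K(\lambda).
\end{align}
The value is attained by $\omega_k\propto1/c_k(\lambda)$ at the
minimizing $\lambda$. Moreover, $\rall(\cp_K)$ is nondecreasing in $K$,
with limit
\begin{align}\label{eq:limit}
\rho_*=1\Big/\min_{c>0}\,(1+2c)\bigl(1-c\log(1+1/c)\bigr)\doteq1.1159.
\end{align}
\end{theorem}

The second equality in~\eqref{eq:main} is a routine convex optimization.
The point of the theorem is the first one: in the worst case, nothing
the estimates reveal about $y$ is of any use, however large $K$ is.

The proof uses two lemmas. The first shows that the estimates can follow
any given path with a fairly large probability. Its construction is of
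the kind that attains equality in the martingale inequality of
\cite{mars}, and the probability is the Chebyshev bound of
\cite{mars:olki}.

\begin{lemma}\label{lem:path}
If $a$ matches $z-\mu$, then some law in $\cm(\mu,a)$ gives the point
$z$ probability $1/(1+\|z-\mu\|_a^2)$.
\end{lemma}
\begin{proof}
Where $a_k=0$ we take $\hat\mu_k=\mu=z_k$, so we may suppose that every
$a_k>0$. Put $e_k=(z_k-\mu)^2/a_k$, $Q_k=1+\sum_{j\le k}e_j$ and
$\pi_k=Q_{k-1}/Q_k$. If $\hat\mu_j=z_j$ for all $j<k$, let
$$
\hat\mu_k=\begin{cases}
z_k,&\text{with probability }\pi_k,\\
\mu-(z_k-\mu)\pi_k/(1-\pi_k),&\text{with probability }1-\pi_k.
\end{cases}
$$
Otherwise let $\hat\mu_k=\mu$. The conditional mean is $\mu$ in both
cases. The first $k$ estimates agree with $z$ with probability $1/Q_k$.
Therefore
$$
\var(\hat\mu_k)=\frac{(z_k-\mu)^2}{Q_{k-1}}\,\frac{\pi_k}{1-\pi_k}
=\frac{(z_k-\mu)^2}{e_k}=a_k.\qedhere
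$$
\end{proof}

This law describes a sampler that keeps missing an important region,
and becomes exact once it finds that region. The next lemma converts a
bound on inefficiency into a constraint on individual values of $T$.

\begin{lemma}\label{lem:pointwise}
Let $v$ be a pattern and $\mu\in\real$. Suppose that $a^j$ matches
$z^j-\mu$ for $j=1,\dots,J$, and that $\sum_ja^j\le\bar v$
coordinatewise. Then every rule satisfies
$$
\rho(T\giv v)\ge\sum_{j=1}^J\frac{(T(z^j)-\mu)^2}{\|z^j-\mu\|^2_{a^j}}.
$$
\end{lemma}
\begin{proof}
For each $j$, take the law from Lemma~\ref{lem:path} with path $z^j$ and
variances $(J+1)\tau^2a^j$. Take one more law with independent normal
coordinates of mean $\mu$ and variances $(J+1)\tau^2(\bar v-\sum_ja^j)$.
For fixed $\mu$, the conditions~\eqref{eq:model} are linear in the law.
The equal mixture of these $J+1$ laws is therefore in
$\cm(\mu,\tau^2\bar v)$. Under that mixture,
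$$
\frac{\e((T-\mu)^2)}{\tau^2}\ge\sum_{j=1}^J
\frac{(T(z^j)-\mu)^2}{(J+1)\tau^2+\|z^j-\mu\|^2_{a^j}}.
$$
Now let $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is a two point argument, with one path that could have
come from either $\mu=0$ or $\mu=1$. Fix $\lambda\in(0,1)$, write
$c_k=c_k(\lambda)$, and let
\begin{align}\label{eq:z}
z_k=\lambda a_k^0/c_k,\quad\text{so that}\quad
1-z_k=(1-\lambda)a_k^1/c_k.
\end{align}
The numbers $R_h=\sum_ka_k^h/c_k^2$ satisfy
$\lambda R_0+(1-\lambda)R_1=F_K(\lambda)$. By concavity of the square
root,
\begin{align}\label{eq:twopoint}
\|z\|_{a^0}+\|z-1\|_{a^1}=\lambda R_0^{1/2}+(1-\lambda)R_1^{1/2}
\le F_K(\lambda)^{1/2}.
\end{align}
Let $\rho=\rho(T\giv\cp_K(L,U))$. Apply Lemma~\ref{lem:pointwise} with
$J=1$, once for $(\mu,y)=(0,L)$ and once for $(\mu,y)=(1,U)$. This gives
$$
1\le|T(z)|+|T(z)-1|\le\rho^{1/2}\bigl(\|z\|_{a^0}+\|z-1\|_{a^1}\bigr),
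$$
and hence $\rho\ge1/F_K(\lambda)$.

Next, $F_K$ is strictly convex with $F_K(0)=F_K(1)=1$, so its minimizer
$\lambda$ lies in $(0,1)$. There $0=F_K'(\lambda)=R_1-R_0$, and so
$R_0=R_1=F_K(\lambda)$. The weights $\omega_k=1/(c_kF_K(\lambda))$
therefore have inefficiency $1/F_K(\lambda)$ at both $y=L$ and $y=U$.
As in Lemma~1 of \cite{owen:zhou}, the inefficiency
$\sum_{j,k}\omega_k^2(j/k)^y$ is convex in $y$, so it is largest at an
endpoint. This proves~\eqref{eq:main}.

For $L=0$ and $U=1$ we have $a_k^0=K$ and $a_k^1=K(K+1)/(2k)$. Then
\begin{align}\label{eq:riemann}
F_K(\lambda)=\frac1K\sum_{k=1}^K\psi\Bigl(\frac k{K+1}\Bigr),
\quad\text{where}\quad\psi(t)=\frac{2t}{2\lambda t+1-\lambda}.
\end{align}
Such averages of a concave function decrease with $K$ \citep{benn:jame}.
Indeed,
$$
\psi\Bigl(\frac k{K+1}\Bigr)\ge
\frac{K+1-k}{K+1}\,\psi\Bigl(\frac k{K+2}\Bigr)
+\frac k{K+1}\,\psi\Bigl(\frac{k+1}{K+2}\Bigr),
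$$
and summing over $k$ gives $F_K\ge F_{K+1}$. Thus $\min_\lambda F_K$
decreases to $\inf_\lambda\int_0^1\psi(t)\rd t$. With
$c=(1-\lambda)/(2\lambda)$, the integral is $(1+2c)(1-c\log(1+1/c))$.
It is below $1$ for $0<c<\infty$ and tends to $1$ at both ends, so the
infimum is attained. Numerically, the minimizer is $c\doteq0.288$.
\end{proof}

\section{Running averages}\label{sec:running}

In Theorem~\ref{thm:main}, the ratios between the optimal weights change
with $K$. The square root rule has no such dependence. It is a running
average, meaning a sequence of rules
\begin{align}\label{eq:running}
T_1=\hat\mu_1,\qquad T_k=(1-\gamma_k)T_{k-1}+\gamma_k\hat\mu_k,
\end{align}
for fixed real $\gamma_k$. Any single sequence of positive weights,
normalized by its partial sums, has this form. This constraint accounts
for the whole gap between $\rho_*$ and $9/8$.

\begin{theorem}\label{thm:running}
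Every running average satisfies
$$
\limsup_{K\to\infty}\rho(T_K\giv\cp_K(L,U))\ge
\frac{(L+U+2)^2}{4(L+1)(U+1)}.
$$
In particular, the square root rule minimizes
$\sup_K\rho(T_K\giv\cp_K)$ over all running averages, and the minimum is
$9/8$.
\end{theorem}

The bound is sharp for all $L$ and $U$. It equals the limit found in
Section~7 of \cite{owen:zhou} for weights proportional to $k^{(L+U)/2}$.

\begin{proof}
Suppose that the limit superior is below $\rho<\infty$, and take any
$\rho'>\rho$. Let $y\in\{L,U\}$ and $\beta=y+1$. Write $V_k$ for
$\var(T_k)$ when $\var(\hat\mu_j)=j^{-y}$. Because
$\sum_{j\le k}j^y\ge k^\beta/\beta$, for all large $k$ we have
$$
V_k=(1-\gamma_k)^2V_{k-1}+\gamma_k^2k^{-y}\le\rho\beta k^{-\beta}.
$$
It follows that $\gamma_k^2\le\rho\beta/k$, and that
$$
(1-\gamma_k)^2V_{k-1}=V_k\bigl(1-\gamma_k^2k^{-y}/V_k\bigr)
\le V_k\exp\bigl(-k\gamma_k^2/(\rho\beta)\bigr).
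$$
Now $\log(1-\gamma)\ge-\gamma-\gamma^2$ for $|\gamma|\le1/2$, and
$k/(\rho\beta)-2\ge k/(\rho'\beta)$ for large $k$. So there is a $k_0$,
the same for both values of $y$, with
\begin{align}\label{eq:logv}
\log V_k-\log V_{k-1}\ge-2\gamma_k+k\gamma_k^2/(\rho'\beta),
\qquad k>k_0.
\end{align}
With sums over $k_0<k\le K$, put $H=\sum1/k$ and $\theta=\sum\gamma_k/H$.
Then $\sum k\gamma_k^2\ge\theta^2H$ by Cauchy--Schwarz, while
$\log V_K-\log V_{k_0}\le-\beta H+O(1)$. Summing~\eqref{eq:logv} yields
$$
\theta^2/\rho'-2\beta\theta+\beta^2\le O(1/H).
$$
This holds with the same $\theta$ for $\beta_0=L+1$ and $\beta_1=U+1$.
Average the two inequalities with weights proportional to $\beta_1$ and
$\beta_0$, respectively, and then minimize over $\theta$:
$$
O(1/H)\ge\frac{\theta^2}{\rho'}
-\frac{4\beta_0\beta_1\theta}{\beta_0+\beta_1}+\beta_0\beta_1
\ge\beta_0\beta_1-\frac{4\rho'\beta_0^2\beta_1^2}{(\beta_0+\beta_1)^2}.
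$$
Letting $K\to\infty$ gives
$\rho'\ge(\beta_0+\beta_1)^2/(4\beta_0\beta_1)$, as required. The final
claim follows from the upper bound of Owen and Zhou.
\end{proof}

One more stored number is enough to get below $9/8$ without knowing $K$
in advance. The use of a few accumulators to mimic weights that depend
on the horizon also appears in \cite{lero}.

\begin{proposition}\label{prop:two}
For every $K\ge1$, the linear rule with
$$
\omega_k\propto(2k+1)^{7/4}-(2k-1)^{7/4}-\tfrac{14}3(2K+1)^{-1/4}\,k
$$
has $\rho(T\giv\cp_K)\le28/25$. It depends on the data only through the
running sums $\sum_k((2k+1)^{7/4}-(2k-1)^{7/4})\hat\mu_k$ and
$\sum_kk\hat\mu_k$.
\end{proposition}
\begin{proof}
By convexity we need only check $y\in\{0,1\}$. For $K\le3$, direct
evaluation gives inefficiencies below $1.07$. For $K\ge4$, let
$\delta=1/(2K+1)\le1/9$, $I_k=[(2k-1)\delta,(2k+1)\delta]$ and
$w(t)=3t^{3/4}-2t$. Then $\omega_k\propto\int_{I_k}w$ and
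$k^y\propto\int_{I_k}t^y$. By Cauchy--Schwarz on each $I_k$, the
inefficiency is at most
$$
\int_\delta^1t^y\rd t\int_\delta^1w(t)^2t^{-y}\rd t\Big/
\Bigl(\int_\delta^1w(t)\rd t\Bigr)^2.
$$
Over $[0,1]$, the integrals of $w$, $w^2$ and $w^2/t$ are $5/7$, $94/165$
and $8/7$. Let $W=\int_0^\delta w=\frac{12}7\delta^{7/4}-\delta^2$. The
denominator is at least $\frac{25}{49}(1-\frac{14}5W)$. For $y=0$, the
numerator is at most $\frac47(1-\delta)$. For $y=1$, it is at most
$\frac47(1-\frac74W^2/\delta^2)$, because
$\int_0^\delta w^2/t\ge2W^2/\delta^2$. Finally, $\delta\le1/9$ implies
$\delta\ge\frac{14}5W$ and $W/\delta^2\ge\frac85$. Both numerators are
therefore at most $\frac47(1-\frac{14}5W)$, and the ratio is at most
$28/25$.
\end{proof}

\section{Robustness}\label{sec:robust}

We now enlarge $\cp_K$ to $\cc_K$. Write $T_{1/2}$ for the square root
rule.

\begin{theorem}\label{thm:convex}
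As $K\to\infty$,
\begin{align}
\rho(T_{1/2}\giv\cc_K)&=3K/64+O(\sqrt K),\label{eq:csqrt}\\
\rlin(\cc_K)&\sim\sqrt{K/108},\quad\text{and}\label{eq:clin}\\
\rall(\cc_K)&\sim\sqrt{4K/(27\log K)}.\label{eq:call}
\end{align}
\end{theorem}

Thus no rule has bounded inefficiency on $\cc_K$, and the square root
rule does not attain even the best linear rate. In contrast to
Theorem~\ref{thm:main}, linear rules do not attain the best rate either.
Before the proof we collect some facts about $\cc_K$, and construct
rules that attain~\eqref{eq:clin} and~\eqref{eq:call}.

It helps to count backwards. The estimate of age $i$ is
$X_i=\hat\mu_{K+1-i}$. For $v\in\cc_K$, put
$$
u_i=v_{K+1-i}/v_K,\qquad P=\sum_{i=1}^K1/u_i,\qquad
s_i=Pu_i=\bar v_{K+1-i}.
$$
Then $u$ is nondecreasing and convex, with $u_1=1$ and $u_K\le K$.

The hard cases are the hinges $u_i=1+(i-j)_+$, for $1\le j\le K$. With
$d=K-j+1$, the hinge at $j$ has $v_k=\max(d+1-k,1)/d$. It belongs to
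$\cc_K$ because $k(d+1-k)\ge d$ for $1\le k\le d$. It has $P\ge j$, so
\begin{align}\label{eq:hinge}
s_i\ge j(i-j)_+.
\end{align}
The hinge at $K$ is the flat pattern, with $s_i=K$.

In the rest of this section, $\ell=\log K$, $M=\lfloor K/\ell^5\rfloor$,
and $K$ is large. Order symbols are uniform over $v\in\cc_K$ and over
indices, but may depend on a fixed $\epsilon\in(0,1/2)$. The next lemma
says that every pattern is roughly dominated by the flat one or by
another hinge.

\begin{lemma}\label{lem:shape}
Every $v\in\cc_K$ has $\ell\le P\le K$ and $s_i\le Pi$. Also:
\begin{compactenum}[\quad\rm(a)]
\item if $P\ge2M$, then $s_i\le(1+o(1))K$ for all $i\le M$;
\item if $P<2M$ and $j=\lfloor(1-\epsilon)P\rfloor$, then
$s_i\le O(M\ell)+(1+o(1))P(i-j)_+$ for all $i$.
\end{compactenum}
\end{lemma}
\begin{proof}
Monotonicity and convexity give $1\le u_i\le i$, which proves the first
claims. If $u_i>1$, then $i\ge2$, and convexity gives
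$u_k\ge(u_i-1)(k-1)/(i-1)$ for $k>i$. Hence $P\le i+i\ell/(u_i-1)$.
Rearranging,
\begin{align}\label{eq:shape}
s_i\le P+i\ell/\kappa\quad\text{whenever }i\le(1-\kappa)P
\text{ and }0<\kappa<1.
\end{align}
This also holds when $u_i=1$. Taking $\kappa=1/2$ proves (a). In (b),
taking $\kappa=\epsilon$ gives $s_j=O(M\ell)$. Monotonicity and convexity
give $u_i\le u_j+(i-j)_+K/(K-j)$, and $j=o(K)$.
\end{proof}

Both optimal rules are built from one function,
$$
\phi(t)=\tfrac13\min(1,t^{-3/2}),\qquad\Phi(t)=\int_0^t\phi(r)\rd r.
$$
Here $\int_0^\infty\phi=1$ and $\int_0^\infty\phi^2=1/6$. We have
$\Phi(t)=t/3$ for $t\le1$ and $\Phi(t)=1-\frac23t^{-1/2}$ for $t\ge1$.
Therefore
\begin{align}\label{eq:Phi}
t(1-\Phi(t))^2\le4/9,\quad\text{with equality for }t\ge1.
\end{align}
For an integer scale $m$, let $\phi_i=\phi(i/m)/m$ and
$\Phi_j=\sum_{i\le j}\phi_i\le\Phi(j/m)$. If $m\to\infty$ and
$M/m\to\infty$, then $\Phi_M\to1$ and $\sum_{i\le M}\phi_i^2\sim1/(6m)$.

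The linear rule is
\begin{align}\label{eq:tlin}
T_{\mathrm{lin}}=\sum_{i=1}^M\phi_iX_i\Big/\Phi_M,
\quad\text{with }m=\lceil\sqrt{3K}\,\rceil.
\end{align}

For the nonlinear rule, take $m=\lceil\sqrt{3K\ell}/4\rceil$, so that
\begin{align}\label{eq:rk}
r_K\equiv\sqrt{\frac{4K}{27\ell}}\sim\frac K{6m}\sim\frac{8m}{9\ell}.
\end{align}
Group the most recent estimates into $J=\lceil\ell^2\rceil$ blocks of
length $b=\lceil\sqrt K/\ell\rceil$. For $r=1,\dots,J$, the block means
and their weights are
$$
B_r=\frac1b\sum_{(r-1)b<i\le rb}X_i,\qquad
w_r=\frac{\Phi(rb/m)-\Phi((r-1)b/m)}{\Phi(Jb/m)}.
$$
The older estimates supply a pilot value
$$
A=\frac1H\sum_{Jb<i\le M}\frac{X_i}i,\quad\text{where}\quad
H=\sum_{Jb<i\le M}\frac1i\sim\frac\ell2.
$$
We accumulate the corrections $\Delta_r=w_r(B_r-A)$ in time order, and
discard the total whenever a new correction has the opposite sign. That
is, $Y_{J+1}=0$ and, for $r=J,\dots,1$,
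$$
Y_r=\begin{cases}Y_{r+1}+\Delta_r,&Y_{r+1}\Delta_r\ge0,\\
0,&\text{otherwise.}\end{cases}
$$
The rule is
\begin{align}\label{eq:tmed}
T_{\mathrm{med}}=\mathrm{median}(A,\ A+Y_1,\ B_1).
\end{align}
The reset is similar to the one in the cumulative sum scheme of
\cite{page}. Taking a median of several estimates for protection is also
an old idea \citep{nemi:yudi}.

\begin{lemma}\label{lem:med}
As $K\to\infty$, $\rho(T_{\mathrm{med}}\giv\cc_K)\le(1+o(1))r_K$.
\end{lemma}
\begin{proof}
Write $T=T_{\mathrm{med}}$. The rule commutes with affine maps of the
data, so we may take $\tau=1$. Then $\var(X_i)=s_i$. Let
$\alpha=\|A-\mu\|_2$.

First suppose that $P\ge2M$. By Lemma~\ref{lem:shape}(a),
$\alpha^2=O(K/(JbH^2))=o(r_K)$. We always have
$$
|Y_r|\le|Y_{r+1}+w_r(\mu-A)+w_r(B_r-\mu)|.
$$
Both $Y_{r+1}$ and $A$ are determined before block $r$ is sampled.
By~\eqref{eq:model}, the last term is then orthogonal to the others, and
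$$
\|Y_r\|_2^2\le(\|Y_{r+1}\|_2+w_r\alpha)^2+w_r^2\var(B_r).
$$
Backward induction, using the triangle inequality in $\real^2$, gives
$$
\|Y_r\|_2\le\Bigl(\,\sum_{t\ge r}w_t^2\var(B_t)\Bigr)^{1/2}
+\alpha\sum_{t\ge r}w_t.
$$
Here $\var(B_t)\le(1+o(1))K/b$. Since $Jb/m\to\infty$, Cauchy--Schwarz
gives $\sum_tw_t^2\le(1+o(1))b/(6m)$. The median lies between $A$ and
$A+Y_1$, so
$$
\|T-\mu\|_2\le\alpha+\|Y_1\|_2\le2\alpha+(1+o(1))\sqrt{K/(6m)}
=(1+o(1))r_K^{1/2}.
$$

Now suppose that $P<2M$, and take $j$ from Lemma~\ref{lem:shape}(b).
Define
$$
g=\min\bigl(J,\max(1,\lfloor j/b\rfloor)\bigr)\quad\text{and}\quad
\eta=\max_{r\le g}|B_r-\mu|.
$$
If $j\ge b$, then blocks $1,\dots,g$ contain only ages $i\le j$, and
$\e(\eta^2)\le\sum_{r\le g}\var(B_r)=O(JM\ell/b)$. If $j<b$, then $g=1$
and $s_i\le Pi$ gives $\e(\eta^2)\le P\le2b$. In both cases
$\e(\eta^2)=O(\sqrt K/\ell)=o(r_K)$.

Let $\Gamma=1$ if $g=J$, and $\Gamma=\sum_{r<g}w_r$ otherwise. We claim
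that
\begin{align}\label{eq:claim}
|T-\mu|\le(1-\Gamma)|A-\mu|+\eta.
\end{align}
By symmetry we may assume that $D=\mu-A\ge0$. The median lies between
$A$ and $B_1$. This gives $T\le\mu+\eta$, and it proves~\eqref{eq:claim}
when $D\le\eta$. If $D>\eta$, then $\Delta_r\ge w_r(D-\eta)>0$ for all
$r\le g$. Consequently $Y_g\ge0$ whatever the value of $Y_{g+1}$, and no
later block causes a reset. When $g=J$, there is no reset at block $g$
either. Thus $Y_1\ge\Gamma(D-\eta)$. Both $A+Y_1$ and $B_1$ are then at
least $\mu-(1-\Gamma)D-\eta$, and so is the median. This
proves~\eqref{eq:claim}.

If $g=J$, the first term in~\eqref{eq:claim} vanishes. If $g<J$, put
$t=(g-1)b/m$. Then $\Gamma\ge\Phi(t)$ and
$(1-\epsilon)P<(g+1)b=mt+2b$. From $s_i\le Pi$ we get $\alpha^2\le P/H$.
By~\eqref{eq:Phi} and~\eqref{eq:rk},
$$
(1-\Gamma)^2\alpha^2\le\frac{4m/9+2b}{(1-\epsilon)H}
=(1+o(1))\frac{r_K}{1-\epsilon}.
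$$
So $\e((T-\mu)^2)\le(1+o(1))r_K/(1-\epsilon)$ in every case. The rule
does not depend on $\epsilon$, which can be arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
\emph{The square root rule.} Its inefficiency is
$\sum_kkv_k\sum_kv_k^{-1}$ divided by
$(\sum_kk^{1/2})^2=4K^3/9+O(K^2)$. If $v_K>K^{-1/2}$, this is
$O(\sqrt K)$. Otherwise let $d\ge2$ be the first index with
$v_d\le K^{-1/2}$. Convexity and monotonicity give
$v_k\le K^{-1/2}+(d-k)_+/(d-1)$. Also $1/v_k\le K^{1/2}$ for $k<d$, and
$1/v_k\le k$ for all $k$. Therefore
$$
\sum_kkv_k\le\frac{d^2}6+O(K^{3/2})\quad\text{and}\quad
\sum_k\frac1{v_k}\le\frac{K^2-d^2}2+O(K^{3/2}).
$$
The product is at most $K^4/48+O(K^{7/2})$. Conversely, the pattern
$v_k=\max((d+1-k)/d,1/k)$ lies in $\cc_K$, and its two sums are at least
$d^2/6$ and $(K^2-d^2)/2$. Taking $d=\lceil K/\sqrt2\rceil$ completes the
proof of~\eqref{eq:csqrt}.

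\smallskip
\emph{Linear rules.} Let $m=\lceil\sqrt{3K}\,\rceil$, so that
$K/(6m)\sim m/18\sim\sqrt{K/108}$. In case (a) of Lemma~\ref{lem:shape},
$T_{\mathrm{lin}}$ has inefficiency at most $(1+o(1))K/(6m)$. For case
(b), we use $\phi_i^2\le m/(9i^3)$ and
$$
\sum_{i>j}\frac{i-j}{i^3}\le\sum_{i>j}\frac{i-j}{(i-1)i(i+1)}=\frac1{2j}.
$$
The inefficiency is then at most $O(M\ell/m)+(1+o(1))mP/(18j)$. The first
term is $o(\sqrt K)$, and $P/j\to1/(1-\epsilon)$ because $P\ge\ell$.
Since $\epsilon$ is arbitrary, the upper bound in~\eqref{eq:clin}
follows.

Now let $\sum_i\omega_iX_i$ be any linear rule, with inefficiency $\rho$
on $\cc_K$. The flat pattern gives $\sum_i\omega_i^2\le\rho/K$.
By~\eqref{eq:hinge}, $\sum_i\omega_i^2(i-t)_+\le\rho/\lfloor t\rfloor$ for
every real $t\ge1$. Taylor's formula gives
$$
\frac1{3m\phi_i}=1+\frac3{2m}(i-m)_+
+\frac3{4m^{3/2}}\int_m^\infty(i-t)_+t^{-1/2}\rd t.
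$$
We have $\sum_i\omega_i^2/\phi_i\ge1$ by Cauchy--Schwarz, because
$\sum_i\phi_i\le1$. Multiplying the last display by $\omega_i^2$ and
summing,
$$
\frac1{3m}\le\rho\Bigl(\frac1K+\frac3{2m^2}+\frac{3+o(1)}{2m^2}\Bigr)
=(2+o(1))\frac\rho K.
$$
Hence $\rho\ge(1-o(1))K/(6m)$, which proves~\eqref{eq:clin}.

\smallskip
\emph{All rules.} The upper bound in~\eqref{eq:call} is
Lemma~\ref{lem:med}. For the lower bound, take $m$ as in~\eqref{eq:rk}.
Suppose that for arbitrarily large $K$, some rule has
$\rho=\rho(T\giv\cc_K)\le(1-\epsilon)r_K$. For $m\le j\le M$, let $z^j$
be the path equal to $1$ at ages $i\le j$ and $0$ at all other ages.

We first show that $T(z^j)$ must be large. Let
$d=\lceil\sqrt K\rceil=o(m)$ and consider the hinge at $j-d$. Put
$a_i=s_i$ for $i>j$ and $a_i=0$ otherwise. Then $a$ matches $z^j-1$, and
by~\eqref{eq:hinge},
$$
\|z^j-1\|_a^2\le\frac1{j-d}\sum_{i=j+1}^K\frac1{i-j+d}
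\le\frac{\log(K/d)}{j-d}\le\frac\ell{2(j-d)}.
$$
Lemma~\ref{lem:pointwise} with $\mu=1$, together with~\eqref{eq:rk},
shows that for large $K$ and all $m\le j\le M$,
$$
(1-T(z^j))^2\le\frac{\rho\ell}{2(j-d)}\le\frac{4m}{9j}.
$$
Therefore $T(z^j)\ge\Phi(j/m)\ge\Phi_j$.

Next we use all of these paths at once, with $\mu=0$ and the flat
pattern. Put $\nu_j=\phi_j-\phi_{j+1}>0$ for $m\le j<M$, and
$\nu_M=\phi_M$. Since $\phi_1=\dots=\phi_m$, the $\nu_j$ with $j\ge i$ sum
to $\phi_i$ for each $i\le M$. Let $a^j_i=K\nu_j/\phi_i$ for $i\le j$, and
$a^j_i=0$ otherwise. Then $a^j$ matches $z^j$, $\sum_ja_i^j\le K$, and
$\|z^j\|_{a^j}^2=\Phi_j/(K\nu_j)$. By Lemma~\ref{lem:pointwise},
$$
\rho\ge K\sum_{j=m}^M\frac{\nu_jT(z^j)^2}{\Phi_j}
\ge K\sum_{j=m}^M\nu_j\Phi_j=K\sum_{i=1}^M\phi_i^2\sim r_K.
$$
This contradicts $\rho\le(1-\epsilon)r_K$ and proves~\eqref{eq:call}.
\end{proof}

The leading term in~\eqref{eq:call} is below that in~\eqref{eq:clin} only
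when $\log K>16$, and our block sizes need a still larger $K$. The rule
$T_{\mathrm{med}}$ serves to identify the minimax value. We do not
propose it for routine use.

\section{Generalization}\label{sec:gene}

Two objections can be raised to Theorem~\ref{thm:main}. Its least
favorable laws might not come from importance samplers, and a user has
more information than the $\hat\mu_k$. Neither one changes the constant
$\rho_*$.

Let $T$ now be any Borel function of the full record
$$
\bigl(x_{ki},\,f(x_{ki}),\,p(x_{ki}),\,q_k(x_{ki})\bigr),\qquad
1\le k\le K,\quad1\le i\le n.
$$
This covers inverse sample variance weights, self-normalization,
truncation of importance ratios, and weights based on effective sample
sizes. It does not cover methods that evaluate $q_k$ at points from
other steps. Let $\rho_{\mathrm{IS}}(T)$ be the supremum of
$\e((T-\mu)^2)$ divided by the oracle's variance, taken only over
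samplers~\eqref{eq:ais} with $p$ uniform on $[0,1)$, with $f$ and $q_k$
positive step functions, and with variance pattern in $\cp_K$.

\begin{theorem}\label{thm:record}
If $n=1$, then $\inf_T\rho_{\mathrm{IS}}(T)=\rall(\cp_K)$ for every
$K\ge2$. Uniformly in $n\ge1$,
$$
\rho_*-O\Bigl(\frac{\log K}K\Bigr)\le\inf_T\rho_{\mathrm{IS}}(T)\le\rho_*.
$$
\end{theorem}
\begin{proof}
The upper bounds come from the linear rule in Theorem~\ref{thm:main}.
For the lower bounds, fix $\lambda\in(0,1)$ and take $z$
from~\eqref{eq:z}, with $L=0$ and $U=1$. For each $h\in\{0,1\}$ and any
$\tau_h>0$, we build a sampler with mean $\mu_h=C+h$ and variances
$\tau_h^2a^h$. The constant $C>0$ is chosen below. Suppressing $h$, let
$Q_0=1$ and
$$
e_k=\frac{(z_k-h)^2}{\tau_h^2a_k^h},\qquad
\pi_k=\Bigl(1+\frac{e_k}{nQ_{k-1}}\Bigr)^{-1},\qquad
Q_k=Q_{k-1}\pi_k^{-n}.
$$
Put $z_k'=\mu_h-(z_k-h)\pi_k/(1-\pi_k)$ and $t_k=\pi_k(C+z_k)/C$. Choose
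$C$ large and then $\delta>0$ small, so that $z_k'>0$ and $t_k<1-\delta$
for all $k$ and both $h$. Define
$$
f(x)=\begin{cases}C,&x<1-\delta,\\C+h/\delta,&x\ge1-\delta,\end{cases}
\qquad
\tilde q_k(x)=\begin{cases}f(x)/(C+z_k),&x<t_k,\\
f(x)/z_k',&x\ge t_k.\end{cases}
$$
Then $\int f=\mu_h$, and the two pieces of $\tilde q_k$ have masses
$\pi_k$ and $1-\pi_k$. Call a draw from $\tilde q_k$ ordinary if it falls
in the first piece. The sampler uses $q_k=\tilde q_k$ while all earlier
draws have been ordinary, and $q_k=f/\mu_h$ after that. As in
Lemma~\ref{lem:path},
$$
\var(\hat\mu_k)=\frac{(z_k-h)^2}{nQ_{k-1}}\,\frac{\pi_k}{1-\pi_k}
=\tau_h^2a_k^h.
$$
All $N=nK$ draws are ordinary with probability $1/Q_K$. On that event,
the recorded values of $f$, $p$ and $q_k$ do not depend on $h$.

It remains to hide the information in the locations. Divide $[0,1)$ into
$G>N^2$ equal cells, and give cell $c$ a shift $\xi_c\in[0,1)$. Compose
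$f$ and every $q_k$ with the map that sends $x$ in cell $c$ to the
fractional part of $Gx+\xi_c$. This map preserves Lebesgue measure, so
the means and variances are unchanged. The cell of each draw is uniform,
and is independent of its image. Now let the $\xi_c$ be independent and
uniform. Let $E$ be the event that all draws are ordinary and lie in
distinct cells, so $\Pr(E)\ge(1-N^2/G)/Q_K$. Given $E$, the cells are a
uniform sample without replacement, and the positions within them are
independent and uniform. The law of the record given $E$ is therefore
the same for $h=0$ and $h=1$.

Suppose that $\rho=\rho_{\mathrm{IS}}(T)<\infty$, and let
$t=\e(T\giv E)-C$. The mean squared error is at most $\rho\tau_h^2$ for
every choice of shifts. Averaging over them and using Jensen's
inequality gives $\Pr(E)(t-h)^2\le\rho\tau_h^2$. With
$S_k=\sum_{j\le k}e_j$, we have $\tau_h^2=\|z-h\|_{a^h}^2/S_K$. We combine
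this with $1\le|t|+|t-1|$ and~\eqref{eq:twopoint}, and let $G\to\infty$,
to get
\begin{align}\label{eq:record}
\rho\ge\frac1{F_K(\lambda)}\,\min_{h\in\{0,1\}}\frac{S_K}{Q_K}.
\end{align}
If $n=1$, then $Q_K=1+S_K$. Letting $\tau_h\to0$ proves the first claim.

For general $n$, choose $\tau_h$ so that $\max_ke_k=1$. Bernoulli's
inequality gives $Q_k\ge1+S_k$. For $0\le x\le1$ we have
$(1+x/n)^n\le1+x+x^2$ and $x\le2\log(1+x)$. Hence
$$
Q_k-Q_{k-1}\le e_k+\frac{e_k}{1+S_{k-1}}
\le e_k+2\log\frac{1+S_k}{1+S_{k-1}},
$$
and so $Q_K\le1+S_K+2\log(1+S_K)$. Fix $\lambda$ at the value that
attains~\eqref{eq:limit}. In the notation of~\eqref{eq:riemann}, $e_k$ is
proportional to $x^{-h}\psi(x)^2$ at $x=k/(K+1)$. This function is
bounded on $(0,1]$ and bounded away from zero on $[1/2,1]$. Thus $S_K$ is
at least a constant multiple of $K$, and $S_K/Q_K\ge1-O(\log K/K)$.
Finally, $\psi$ is Lipschitz, so $F_K(\lambda)=1/\rho_*+O(1/K)$. The
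result follows from~\eqref{eq:record}.
\end{proof}

\section{Conclusions}\label{sec:conc}

If only conditional unbiasedness and a power law for the variances are
assumed, then fixed weights are minimax among all ways of pooling the
estimates. The square root rule is minimax among running averages, and
its constant is within one percent of the best possible one. Decreasing
convex variances are much harder. There the minimax inefficiency is
unbounded, and its rate can only be reached by a nonlinear rule.

Our lower bounds use rare large errors, and conditional variances that
depend strongly on the past. They do not apply to models that exclude
those features. We have not found the minimax constant for independent
estimates, nor the exact values in Theorem~\ref{thm:convex} for
finite~$K$.

\end{document}
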